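# Existential import and the three phases of syllogistic reasoning with *Most*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite sets of sentences *Most S are P* and *Most S are not-P*, with any number of terms, in the coherence-based semantics of Pfeifer and Sanfilippo. Consider the sets which are coherent when *Most* means "with conditional probability at least $1-\varepsilon$" and every affirmative sentence carries the existential import $p(S|S\vee P)\ge t$. We ask for which thresholds $x$ a polynomial-time algorithm can tell these sets from sets which are incoherent at threshold $x$, even without import. Assuming $\mathrm P\ne\mathrm{NP}$, the best $x$ tends to $1$ if $\varepsilon\ll t$, to $2/3$ if $t\ll\varepsilon\ll t\ln(1/t)$, and to the trivial value $1/2$ if $\varepsilon\gg t\ln(1/t)$. One semidefinite test attains these limits, whereas propagation rules with boundedly many terms do not get beyond $1/2$. The upper bound $1/2$ rests on the PCP and parallel repetition theorems. The upper bound $2/3$ rests on the hardness of 4-to-1 games with perfect completeness, proved in preprints of 2026. We also show that, without import, it is NP-hard to tell whether coherent premises leave a conclusion unconstrained at threshold $1-\varepsilon$ or confine it to $[0,\varepsilon]$ already at threshold $1/2+\varepsilon$, for every rational $0<\varepsilon<1/4$.

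## 1. Motivation and outline.

Pfeifer and Sanfilippo [28] read a syllogistic sentence with subject $S$ and predicate $P$ as a constraint on the coherent conditional probability $p(P|S)$. One of their aims is a semantics that extends to the quantifiers of everyday reasoning. Thus *Most S are P* (type T) becomes $p(P|S)\ge x$, and *Most S are not-P* (type D) becomes $p(\bar P|S)\ge x$, where the threshold $x$ depends on the context.

In their analysis, the premises of a syllogism become informative once an existential import is added. In Figure I, premises of probability $1-\varepsilon$ and an import $p(S|S\vee M)=t>0$ give the sharp bound

$$p(P|S)\ \ge\ \max\Big\{0,\ (1-\varepsilon)^2-\frac{\varepsilon(1-t)}{t}\Big\}\tag{1}$$

([16]; [28, Theorem 5]). This rule concerns three terms. We ask what can be done with arbitrarily many.

Exact deduction from constraints on conditional probabilities of basic events is NP-hard, as shown by Lukasiewicz [25]; see [7] for the coherence-based setting. His reduction uses the exact values $0$, $1/3$ and $1$. Nobody fixes the meaning of *Most* so precisely, and a reasoner who may trade 99% for 90% could have a much easier task. There are reasons to expect this. The logic of strict majority has a simple structure [22], and its extension by *All* and *Some* is decidable in polynomial time [12]. Moreover, if a fraction $1-\varepsilon$ of a set of two-literal clauses can be satisfied, then a fraction $1-O(\sqrt\varepsilon)$ can be satisfied efficiently [30, 9]. That result concerns an average of absolute errors, whereas a syllogistic sentence bounds an error relative to its own subject, which may be very improbable. Local propagation is studied in [1, 24], and tractable relaxations of coherence for gambles in [5].

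We determine asymptotically how much of the threshold must be given up. The answer depends on the strength $t$ of the existential import (Table 1).

| Error $\varepsilon$ and import $t$ | Limit of the best threshold attainable in polynomial time |
|---|---|
| $\varepsilon\ll t$ | $1$ |
| $t\ll\varepsilon\ll t\ln(1/t)$ | $2/3$ |
| $t\ln(1/t)\ll\varepsilon$ | $1/2$ |

*Table 1. The three phases, assuming $\mathrm P\neq\mathrm{NP}$. The precise statements are Theorem 3 and Corollary 1.*

The first phase is exactly the range in which (1) tends to $1$. The condition which makes Barbara reliable is therefore also the one under which coherence can be checked efficiently with vanishing loss, for any number of terms. In the third phase nothing can be saved, since every set of T and D sentences is coherent at threshold $1/2$.

The following heuristic may help in reading the proofs. A predicate can be $1/t$ times as probable as its subject. A possible world which gets all such large predicates right must carry about $1/t$ bits of information on the subject. Sentences between terms of nearly equal probability tolerate only about $1/\varepsilon$ bits. Chains of sentences limit the ratios between the probabilities of terms, and leave room for about $\ln(1/t)/\varepsilon$ bits. In the middle phase one must mix coarse worlds, which guess the large predicates, with fine worlds, which separate nearly equal terms. The best weights are $2/3$ and $1/3$.

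Section 2 collects the results we use, and Section 3 states the main theorem. Section 4 gives the algorithm. Section 5 prepares the two reductions, which are carried out in Sections 6 and 7. Section 8 treats propagation rules with boundedly many terms, and Section 9 lists what remains open.

## 2. Preliminary notions and results.

**Coherence.** Terms are logically independent events, and $\Omega$ is the finite set of constituents which they generate. We identify events with their indicators. We use the following characterization, due to Gilio (see [28, Theorem 1]).

**Theorem 1.** *An assessment $(p_1,\dots,p_n)$ on $(E_1|H_1,\dots,E_n|H_n)$ is coherent if and only if, for every nonempty $J\subseteq\{1,\dots,n\}$, there is a finite measure $\mu$ on $\Omega$ with $\mu(\bigvee_{j\in J}H_j)=1$ and $\mu(E_jH_j)=p_j\,\mu(H_j)$ for all $j\in J$.*

By compactness, limits of coherent assessments are coherent. Also, if the terms are represented by sets of finite positive measure in some measure space, then the resulting conditional probabilities, given terms or disjunctions of terms, are coherent.

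A set of probabilistic constraints is *g-coherent* if some coherent assessment satisfies it. The values which such assessments can give to a further conditional event form its *set of coherent extensions*.

**Projection games.** A *projection game* consists of a finite bipartite multigraph, a probability distribution on its edges, a finite label set $L_w$ for each vertex $w$, and a map $\pi_e:L_v\to L_u$ for each edge $e=(u,v)$. A labelling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest probability with which a labelling satisfies a random edge. The game is *satisfiable* if some labelling satisfies all edges.

**Theorem 2.**

*(i) [2, 3, 29] For every $\sigma>0$ there is a polynomial-time reduction from 3-SAT to projection games, with label sets bounded in terms of $\sigma$, which maps satisfiable formulas to satisfiable games and unsatisfiable formulas to games of value at most $\sigma$.*

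*(ii) [13, Theorem 1.6] The same holds for games in which every fibre $\pi_e^{-1}(a)$ has at most four elements.*

Part (ii) comes from a recent preprint. It also follows from the main theorem of the preprint [27], which gives fibres of size two. We use it only in Section 7.

**Influences.** Fix $r\in[1/2,1)$ and put $\kappa=(1+1/r)/6\in(1/3,1/2]$. A *noisy copy* of a string in $\{\pm1\}^L$ is obtained by flipping each bit independently with probability $(1-r)/2$. For $F:\{\pm1\}^L\to[-1,1]$, let $\tilde F(z)$ be the mean of $F$ at a noisy copy of $z$. In Fourier terms, $\tilde F=\sum_{C\subseteq L}r^{|C|}\hat F(C)\chi_C$. Put

$$\mathrm{Inf}_b(F)=\sum_{C\ni b}r^{|C|}\hat F(C)^2,\qquad \tilde F^B=\tilde F-\mathbb E_B\tilde F,$$

where $\mathbb E_B$ averages over the coordinates in $B\subseteq L$.

**Lemma 1.** *We have $\sum_b\mathrm{Inf}_b(F)\le \mathbb EF^2/(1-r)$ and $\|\tilde F^B\|_3\le2\big(\sum_{b\in B}\mathrm{Inf}_b(F)\big)^\kappa$.*

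*Proof.* The first claim follows from $jr^j\le1/(1-r)$. The $(2,q)$-hypercontractive inequality [26, Chapter 9], with $q=1+1/r=6\kappa$, gives

$$\|\tilde F^B\|_q^2\le\sum_{C\cap B\ne\emptyset}r^{|C|}\hat F(C)^2\le\sum_{b\in B}\mathrm{Inf}_b(F).$$

As $|\tilde F^B|\le2$ and $2<q\le3$, we also have $\mathbb E|\tilde F^B|^3\le2\,\mathbb E|\tilde F^B|^q$. The second claim follows. ∎

## 3. Thresholds and existential import.

**Definition 1.** A *base* is a finite set $\Gamma$ of sentences $\mathsf T(S,P)$ and $\mathsf D(S,P)$, where $S$ and $P$ are distinct terms. It is *$x$-coherent* if the constraints

$$p(P|S)\ge x\ \text{ for }\mathsf T(S,P)\in\Gamma,\qquad p(\bar P|S)\ge x\ \text{ for }\mathsf D(S,P)\in\Gamma$$

are g-coherent. It is *$(x,t)$-coherent* if they remain g-coherent after adding $p(S|S\vee P)\ge t$ for every $\mathsf T(S,P)\in\Gamma$.

The added constraint is a quantitative form of the conditional event existential import which [28] attaches to the minor premise of Figure I.

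**Definition 2.** Let $0<\varepsilon<1/2$, $0<t\le1/2$ and $1/2<x\le1-\varepsilon$ be fixed rationals. The problem $\mathrm{Most}(\varepsilon,t,x)$ is to accept all $(1-\varepsilon,t)$-coherent bases and to reject all bases which are not $x$-coherent. On other bases either answer is allowed.

**Theorem 3.** *Let $0<\delta\le1/50$. There is $c(\delta)>0$ such that $\mathrm{Most}(\varepsilon,t,x)$ is*

*(a) solvable in polynomial time if $\varepsilon\le\dfrac{\delta^2\,t}{432\ln(1/\delta)}$ and $x\le1-7\delta$;*

*(b) solvable in polynomial time if $\varepsilon\le c(\delta)\,t\ln(1/t)$ and $x\le\frac23-7\delta$;*

*(c) NP-hard if $x>\frac12+4\sqrt{t\ln(1/t)/\varepsilon}$;*

*(d) NP-hard if $x>\frac23+8\sqrt{t/\varepsilon}$.*

*Part (c) uses Theorem 2(i), and part (d) uses Theorem 2(ii).*

Let $\theta(\varepsilon,t)$ be the supremum of $1/2$ and of all $x$ for which $\mathrm{Most}(\varepsilon,t,x)$ is solvable in polynomial time. Theorem 3 immediately gives Table 1.

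**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. Along any sequence of parameters,*

$$\theta(\varepsilon,t)\to\begin{cases}1,&\text{if }\varepsilon/t\to0,\\ 2/3,&\text{if }\varepsilon/t\to\infty\text{ and }\varepsilon/(t\ln(1/t))\to0,\\ 1/2,&\text{if }\varepsilon/(t\ln(1/t))\to\infty.\end{cases}$$

**Remark 1.** In both reductions, the bases obtained from satisfiable formulas have models in which every term has probability at least $t$. Hence Theorem 3 is unchanged if the import in Definition 1 is replaced by the stronger, unconditional requirement that $p(S)\ge t$ for all terms $S$.

## 4. A semidefinite test.

In this section we prove parts (a) and (b). We first replace coherence by a matrix condition, and then construct coherent assessments from any matrix which meets it.

### 4.1. The test.

**Definition 3.** An *$(\varepsilon,t)$-matrix* for $\Gamma$ is a symmetric positive semidefinite matrix $K$, indexed by the terms and with positive diagonal, such that

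$$K_{SP}\ge(1-\varepsilon)K_{SS}\ \text{ and }\ tK_{PP}\le K_{SS}\qquad\text{for }\mathsf T(S,P)\in\Gamma,$$

$$K_{SP}\le\varepsilon K_{SS}\ \text{ and }\ K_{SP}\le K_{PP}\qquad\text{for }\mathsf D(S,P)\in\Gamma.$$

**Proposition 1.** *For $\varepsilon,t$ as in Definition 2, there is a polynomial-time algorithm which accepts every $(1-\varepsilon,t)$-coherent base, and accepts only bases which have a $(3\varepsilon,t/2)$-matrix.*

*Proof.* Let $\Gamma$ be $(1-\varepsilon,t)$-coherent, with $n$ terms. Join $S$ and $P$ whenever $\mathsf T(S,P)\in\Gamma$. For each connected component with at least two terms, apply Theorem 1 to the constraints which involve only its terms. We obtain a measure $\mu$ with

$$t\mu(S)\le(1-\varepsilon)\mu(S)\le\mu(P)\le\mu(S\vee P)\le\mu(S)/t$$

for each $\mathsf T(S,P)$ in the component. Some term of the component has positive mass, so all do. Rescale so that the least of these masses is $1$. Give mass $1$ to each isolated term.

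Put $K^0_{SP}=\mu(SP)$ within a component, and $K^0_{SP}=0$ across components. Each block is a Gram matrix of indicators. Thus $K^0$ is an $(\varepsilon,t)$-matrix with diagonal in $[1,t^{-n}]$.

Let $\mathcal K$ be the convex set of $(3\varepsilon,t/2)$-matrices with diagonal in $[1,2t^{-n}]$. It contains every symmetric $K$ within entrywise distance $\varepsilon/(4n)$ of $K^0+\varepsilon I$. Indeed, such a $K$ is positive definite, its diagonal entries exceed those of $K^0$ by between $3\varepsilon/4$ and $5\varepsilon/4$, and its other entries differ from those of $K^0$ by at most $\varepsilon/4$. The required inequalities follow because $K^0_{SS}\ge1$.

For every base, $\mathcal K$ has a polynomial-time separation oracle. The ellipsoid method [17] finds in polynomial time a point of $\mathcal K$, or establishes that $\mathcal K$ has smaller volume than the cube just described. We accept in the first case. ∎

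### 4.2. Thresholds close to 1.

The construction combines three familiar rounding ideas: Gaussian half-spaces [19], correlated sampling [21], and shifted Gaussian densities [4]. In addition, we raise the masses of the terms to a high power, so that terms of different sizes behave almost as if they lay in different zero-probability layers.

Fix an $(\varepsilon,t)$-matrix $K$ with $\varepsilon,t\le1/2$. Write $m_S=K_{SS}$ and $K_{SP}=\sqrt{m_Sm_P}\,\langle\mathbf v_S,\mathbf v_P\rangle$, with unit vectors $\mathbf v_S\in\mathbb R^n$. For a sentence with subject $S$ and predicate $P$, put

$$\rho=\langle\mathbf v_S,\mathbf v_P\rangle,\qquad d=\|\mathbf v_S-\mathbf v_P\|,\qquad\Delta=\ln(m_P/m_S).$$

For a T sentence, $\rho\ge(1-\varepsilon)\exp(-\Delta/2)\ge\exp(-2\varepsilon-\Delta/2)$. Hence

$$\rho\ge\tfrac12\exp(-\Delta/2)\ge\tfrac12\sqrt t,\qquad d^2=2-2\rho\le\Delta+4\varepsilon.\tag{2}$$

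For a D sentence,

$$\rho\le\min\{\varepsilon\exp(-\Delta/2),\ \exp(\Delta/2)\}\le\sqrt\varepsilon.\tag{3}$$

Put $k=\delta/\varepsilon$ and $b=\sqrt{2\ln(1/\delta)}$. A standard normal variable exceeds $b$ with probability at most $\delta$. Equip the set of points $(g,h)\in\mathbb R^n\times(0,\infty)$ with the product of standard Gaussian measure and Lebesgue measure. For a parameter $\tau>0$, define

$$f_S(g)=m_S^k\exp\big(\tau\langle g,\mathbf v_S\rangle-\tau^2/2\big),\qquad B_S=\{h\le f_S(g)\},\qquad H_S=\{\langle g,\mathbf v_S\rangle\ge2b\}.$$

The set $B_S$ has measure $m_S^k$. Let $Q_S$ be the normalized measure on it. Under $Q_S$ we have $g=\tau\mathbf v_S+\xi$ and $h=f_S(g)\exp(-\eta)$, where $\xi$ is standard Gaussian and $\eta$ is an independent standard exponential variable. So $\langle g,\mathbf v_P\rangle$ is normal with mean $\tau\rho$ and variance $1$, and

$$Q_S(H_P)\ge1-\delta\ \text{ if }\tau\rho\ge3b,\qquad Q_S(H_P)\le\delta\ \text{ if }\tau\rho\le b.\tag{4}$$

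This includes the case $P=S$, $\rho=1$. Moreover, the point lies outside $B_P$ exactly when $\eta<-W$, where

$$W=\ln\frac{f_P(g)}{f_S(g)}=k\Delta-\frac{\tau^2d^2}{2}+\tau dZ\tag{5}$$

and $Z$ is standard normal.

**Lemma 2.** *Let $\tau=\tau_1:=\delta/\sqrt\varepsilon$. Then $Q_S(B_P)\ge1-5\delta$ for each $\mathsf T(S,P)\in\Gamma$, and $Q_S(H_P)\le\delta$ for each $\mathsf D(S,P)\in\Gamma$.*

*Proof.* We have $\tau^2=\delta k\le k$. For a T sentence, (2) and (5) give

$$W\ge-4\delta+\frac{kd^2}{2}+\tau dZ\ge-4\delta-\frac{\delta Z^2}{2}.$$

Therefore $Q_S(\eta<-W)\le\mathbb E\max\{-W,0\}\le5\delta$. For a D sentence, (3) gives $\tau\rho\le\delta\le b$, and (4) applies. ∎

Say that a point *confirms* $\mathsf T(S,P)$ if $SP$ is true there, and that it confirms $\mathsf D(S,P)$ if $S\bar P$ is true there.

**Proposition 2.** *If $\Gamma$ has an $(\varepsilon,t)$-matrix and $\varepsilon\le\delta^2t/(72\ln(1/\delta))$, then $\Gamma$ is $(1-7\delta)$-coherent.*

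*Proof.* Take $\tau=\tau_1$ and represent each term $S$ by $B_S\cap H_S$. The hypothesis says that $\tau_1\sqrt t/2\ge3b$. By (2) and (4), $Q_S(H_S)\ge1-\delta$ for every term, and $Q_S(H_P)\ge1-\delta$ for every T sentence. With Lemma 2, every sentence with subject $S$ is confirmed with $Q_S$-probability at least $1-7\delta$. Since $S\subseteq B_S$, its conditional probability given $S$ is at least as large. ∎

Propositions 1 and 2, the latter applied to $(3\varepsilon,t/2)$, prove Theorem 3(a).

### 4.3. Thresholds close to 2/3.

**Proposition 3.** *There is $c_0=c_0(\delta)>0$ such that, if $\Gamma$ has an $(\varepsilon,t)$-matrix and $\varepsilon\le c_0\,t\ln(1/t)$, then $\Gamma$ is $(\frac23-7\delta)$-coherent.*

*Proof.* Put $\Lambda=\frac12\ln(1/\varepsilon)$ and $\tau_2=6b/\sqrt t$. The hypothesis implies $\varepsilon\le c_0\sqrt t\le c_0$. So, for small $c_0$,

$$\Lambda\ge2,\qquad\sqrt\varepsilon+\frac\varepsilon\delta\le\frac\delta2,\qquad\delta\varepsilon^{-1/4}\ge12b,\qquad\tau_2\varepsilon\le b,\qquad k(\Lambda-1)\ge3\tau_2^2.\tag{6}$$

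For the last inequality, note that $k(\Lambda-1)\ge\delta\ln(1/\varepsilon)/(4\varepsilon)\ge\delta\ln(1/t)/(8\varepsilon)\ge\delta/(8c_0t)$. We use two copies of the space.

*First copy.* Take $\tau=\tau_1$, and add an independent fair coin for each term. A term $P$ is false outside $B_P$. Inside $B_P$ we distinguish two cases.

- If $\ln m_P-k^{-1}\ln h\le\Lambda$, then $P$ is true exactly on $H_P$.
- Otherwise $P$ is true exactly when its coin shows heads.

Fix a sentence with subject $S$ and predicate $P$. Under $Q_S$,

$$\mathbb E\,\big|k^{-1}\ln h-\ln m_S\big|\le\frac{\tau_1^2/2+\tau_1+1}{k}=\frac\delta2+\sqrt\varepsilon+\frac\varepsilon\delta\le\delta.$$

For a T sentence with $\Delta\le\Lambda+1$, (2) and (6) give $\tau_1\rho\ge\delta\varepsilon^{-1/4}/4\ge3b$. By Markov's inequality, (4) and Lemma 2, with $Q_S$-probability at least $1-8\delta$ the point $(g,h)$ has all of the following properties:

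- $|k^{-1}\ln h-\ln m_S|\le1$, and the point lies in $H_S$;
- for a T sentence, it lies in $B_P$, and also in $H_P$ if $\Delta\le\Lambda+1$;
- for a D sentence, it lies outside $H_P$.

At such a point $S$ is true. If $P$ is decided by its half-space, then $\Delta\le\Lambda+1$. Hence the sentence is confirmed unless $P$ is decided by its coin. In that case $\Delta>\Lambda-1$, and the sentence is confirmed with probability $1/2$. The confirmation probability is therefore at least $1-8\delta$ if $\Delta\le\Lambda-1$, and at least $(1-8\delta)/2$ in any case.

*Second copy.* Take $\tau=\tau_2$ and represent $S$ by $B_S\cap H_S$. By (4), $Q_S(H_S)\ge1-\delta$. Consider a sentence with $\Delta>\Lambda-1$.

For a D sentence, $\tau_2\rho\le\tau_2\varepsilon\le b$, so $Q_S(H_P)\le\delta$. For a T sentence, $\tau_2\rho\ge3b$, so $Q_S(H_P)\ge1-\delta$. Also, as $d\le2$, the event $Z\ge-b$ implies $W\ge k\Delta-3\tau_2^2\ge0$, so $Q_S(B_P)\ge1-\delta$. In both cases the confirmation probability is at least $1-3\delta$.

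Now take the disjoint union of the two copies, with weights $2/3$ and $1/3$. The term $S$ has positive measure, at most $m_S^k$. So each sentence has conditional probability at least

$$\min\Big\{\tfrac23(1-8\delta),\ \tfrac13(1-8\delta)+\tfrac13(1-3\delta)\Big\}\ge\tfrac23-7\delta.\qquad∎$$

Propositions 1 and 3 prove Theorem 3(b), with $c=c_0/6$.

## 5. From projection games to bases.

In Sections 5–7 the parameters $\varepsilon$ and $t$ are fixed first, then $\sigma$, and finally an integer $N$. We write $o(1)$ for a quantity whose absolute value has a bound, depending only on $\varepsilon$, $t$ and $\sigma$, which tends to $0$ with $\sigma$.

**Copies of labels.** Given a game from Theorem 2, we replace each label $b$ by copies $(b,\nu)$, where $\nu\in[N]=\{1,\dots,N\}$, and put $\pi_e(b,\nu)=(\pi_e(b),\nu)$. This changes neither the value nor the sizes of the fibres. From now on $L_w$ denotes the enlarged label set, and we call the labels of the given game *original*. This device comes from the hardness of graph colouring [14, 20, 18].

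**Closing a core.** A *core* is a base whose terms are divided into X-terms and Y-terms, and in which every subject is an X-term. We allow Y-terms which occur in no sentence. Put $n=\lceil\ln(1/t)/\varepsilon\rceil$. The *closure* of a core is obtained by adding:

- a new term $U$, and the sentence $\mathsf T(W,U)$ for every term $W$ of the core;
- for every X-term $X$, a chain $\mathsf T(U,Z_1),\mathsf T(Z_1,Z_2),\dots,\mathsf T(Z_{n-1},X)$ through $n-1$ new terms.

**Lemma 3.** *(i) Suppose that the core holds at threshold $1-\varepsilon$ in a finite probability space in which every X-term has probability at least $2t$. Then its closure is $(1-\varepsilon,t)$-coherent.*

*(ii) Suppose that the closure is $x$-coherent, with $x>1/2$. Then there is a finite measure $\mu$ on $\Omega$ with $\mu(SP)\ge x\mu(S)$ for its T sentences, $\mu(SP)\le(1-x)\mu(S)$ for its D sentences, and*

$$\mu(W)\le\tfrac12\ \text{ for all terms }W\text{ of the core},\qquad\mu(X)\ge2^{-n-2}\ \text{ for all X-terms }X.\tag{7}$$

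*Proof.* (i) Halve all masses, and add a point of mass $1/2$ at which exactly the Y-terms are true. Take the product with the unit interval, and let $U$ be the whole space. For each $X$, choose sets $U\supseteq Z_1\supseteq\dots\supseteq Z_{n-1}\supseteq X$ with $p(Z_i)=p(X)^{i/n}$. Each link has conditional probability at least $t^{1/n}\ge\exp(-\varepsilon)\ge1-\varepsilon$. Every term has probability at least $t$, which gives all the imports.

(ii) Take $\mu$ from Theorem 1. Each $\mathsf T(S,P)$ gives $\mu(P)\ge\mu(S)/2$. Some term has positive mass, and every term leads to $U$ along T sentences, so $\mu(U)>0$. Rescaling to $\mu(U)=1/4$ gives (7). ∎

**Decoding.** The next lemma combines information from different constituents into one labelling. It needs no bound on $\mu(\Omega)$.

**Lemma 4.** *Let the game have value at most $\sigma$, and let $\mu$ be a finite measure on $\Omega$. Let $M\ge1$ and $\kappa\in(1/3,1/2]$ depend only on $\varepsilon$ and $t$. Suppose that functions $I_w:\Omega\times L_w\to[0,\infty)$ satisfy, for every vertex $w$,*

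$$\sum_aI_w(\omega,a)\le M\ \text{ for all }\omega,\qquad\int\sum_aI_w(\omega,a)\,d\mu(\omega)\le M.$$

*For $e=(u,v)$ put $J_e(\omega,a)=\sum_{b\in\pi_e^{-1}(a)}I_v(\omega,b)$. Then*

$$\mathrm{Err}:=\mathbb E_e\int\sum_{a\in L_u}I_u(\omega,a)^\kappa\,J_e(\omega,a)^{2\kappa}\,d\mu(\omega)=o(1).$$

*Proof.* Draw a Poisson process on $\Omega$ with intensity $\mu$. Each of its points $\omega$, independently at each vertex $w$, proposes the label $a$ with probability $I_w(\omega,a)/M$, and no label with the remaining probability. A vertex which receives exactly one proposal adopts it. The other vertices are labelled arbitrarily.

Fix $e=(u,v)$. The number of points which propose a satisfying pair of labels at $u$ and $v$ is Poisson, with mean $\lambda=M^{-2}\int\sum_aI_uJ_e\,d\mu$. The number of other points which make a proposal at $u$ or $v$ is an independent Poisson variable. The two means add up to at most $2$. So $e$ is satisfied with probability at least $\lambda\exp(-2)$, and

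$$\mathbb E_e\int\sum_aI_uJ_e\,d\mu\le8M^2\sigma.$$

For $I,J\in[0,M]$ and $\zeta>0$, distinguishing whether $\min\{I,J\}\le\zeta$ gives

$$(IJ^2)^\kappa\le(\zeta M^2)^{\kappa-1/3}(I+J)+M^2\zeta^{-2}IJ.$$

Hence $\mathrm{Err}\le2M(\zeta M^2)^{\kappa-1/3}+8M^4\sigma\zeta^{-2}$. Take $\zeta=\sigma^{1/3}$. ∎

## 6. The upper bound 1/2.

In this section we prove Theorem 3(c) and apply it to probability propagation. The distribution of queries is Chan's direct sum test [8], with copies of labels as in [18]. Lemma 5 adapts his soundness argument to integrals over $\Omega$. A related passage from long conjunctions to pairwise constraints on $\{-1,0,1\}$-valued variables appears in [6].

### 6.1. The reduction.

The hypothesis of (c) and $x\le1$ force $t<1/16$. Let $k+1=2^s$ be the largest power of two not exceeding $1/(4t)$. Then $k\ge1/(16t)$. Put $r=1-1/(2k^2)$. Let $H\subseteq\{\pm1\}^k$ consist of the vectors $((-1)^{\langle a,\xi\rangle})_{a\in\mathbb F_2^s\setminus\{0\}}$, with $\xi\in\mathbb F_2^s$. It is a group of order $k+1$ under coordinatewise multiplication. The coordinates of a uniform element of $H$ are uniform and pairwise independent.

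A *query* $q$ consists of $k$ independent rounds with $k$ players. Round $j$ runs as follows.

1. Draw an edge $e=(u,v)$ and a uniform string $z_j\in\{\pm1\}^{L_u}$.
2. Independently for each $b\in L_v$, draw $h\in H$ uniformly subject to $h_j=z_j(\pi_e(b))$. Put $z_i(b)=h_i$ for all $i\ne j$.
3. Take independent noisy copies $y_i$ of the strings $z_i$. Player $j$ receives $(u,y_j)$, and each other player $i$ receives $(v,y_i)$.

The *view* $q_i$ is the list of the $k$ pairs received by player $i$. For a possible view $\varphi$ of player $i$, let $\varphi^*$ be obtained by negating the string of round $i$.

Given an original label $\ell_j$ for the $j$th vertex of a view, for each $j$, and given $\nu\in[N]^k$, the *answer* to the view is the product over $j$ of the bit at position $(\ell_j,\nu_j)$ of its $j$th string. Call $q$ *typical* if, for every choice of a satisfying pair of original labels for each of its $k$ edges, at least a fraction $2t$ of the tuples $\nu$ make all $k$ answers equal to $1$.

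For fixed edges and labels, the vectors of $k$ bits read in round $j$ at copy $\nu_j$ are independent, over $j$ and $\nu_j$. Each is a noisy copy of a uniform element of $H$. As $N\to\infty$, the fraction in question converges in probability to the probability that a product of $k$ such vectors is the identity. This limit is at least

$$\Big(1-k^2\,\frac{1-r}{2}\Big)\frac1{k+1}\ge3t.$$

The number of choices of labels is bounded in terms of $\sigma$ and $t$. So we can fix $N$, depending only on $\sigma$ and $t$, such that a query is typical with probability at least $1-\sigma$.

The core has a Y-term $Y_{i,\varphi}$ for every player $i$ and every possible view $\varphi$ of that player. It has an X-term $X_q$ for every typical query $q$. Its sentences are

$$\mathsf T(X_q,Y_{i,q_i}),\qquad\mathsf D(X_q,Y_{i,q_i^*}),\qquad i=1,\dots,k.$$

The reduction outputs the closure $\Gamma$ of this core. Since $k$ and the label sets have constant size, it runs in polynomial time.

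**Satisfiable games.** Fix a satisfying original labelling, and use the uniform probability on $[N]^k$. Let $Y_{i,\varphi}$ be the event that the answer to $\varphi$ is $1$, and let $X_q=\bigcap_iY_{i,q_i}$. The events $Y_{i,\varphi}$ and $Y_{i,\varphi^*}$ are complementary, so all sentences of the core hold at threshold $1$. Typicality gives $p(X_q)\ge2t$. By Lemma 3(i), $\Gamma$ is $(1-\varepsilon,t)$-coherent.

**Games of value at most $\sigma$.** Suppose that $\Gamma$ is $x$-coherent, and take $\mu$ from Lemma 3(ii). Put $F_i(\varphi)=Y_{i,\varphi}-Y_{i,\varphi^*}$. This is a function on $\Omega$ with values in $\{-1,0,1\}$, and $\int F_i(\varphi)^2d\mu\le1$ by (7).

**Lemma 5.** *If at least one of the nonnegative integers $n_1,\dots,n_k$ is odd, then*

$$\mathbb E_q\int\prod_iF_i(q_i)^{n_i}\,d\mu=o(1).$$

*Proof.* Let $n_j$ be odd. Omit the factors with $n_i=0$, and fix the outcomes of all rounds except round $j$. For each $\omega$, the factors become functions $f_u(y_j)$ and $g_{v,i}(y_i)$, $i\neq j$, of the pairs received in round $j$. Each $f_u$ is odd. By Lemma 1, the functions

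$$I_u(\omega,a)=\mathrm{Inf}_a(f_u),\qquad I_v(\omega,b)=\sum_i\mathrm{Inf}_b(g_{v,i})$$

satisfy the hypotheses of Lemma 4 with $M=k/(1-r)$.

Fix $\omega$ and $e$. After averaging over the noise, we must bound $\mathbb E[\tilde f_u(z_j)\prod_i\tilde g_{v,i}(z_i)]$. Replace the bits $z_j(a)$, one at a time, by fresh independent uniform bits, leaving the other strings unchanged. At the end the expectation is zero, because $f_u$ is odd.

Throughout this process each string is uniformly distributed. Moreover, the blocks formed by $z_j(a)$ and the restrictions of the other strings to $\pi_e^{-1}(a)$ are independent for different $a$.

Consider the step at $a$, and let $B=\pi_e^{-1}(a)$. The expectation changes by $\mathbb E[\tilde f_u^{\{a\}}\prod_i\tilde g_{v,i}]$, computed before the step. Write $\tilde g_{v,i}=\mathbb E_B\tilde g_{v,i}+\tilde g_{v,i}^B$ and expand the product. By pairwise independence in $H$, the bit $z_j(a)$ is independent of the restriction to $B$ of any one other string. Conditioning on the other blocks therefore shows that every summand with at most one factor $\tilde g_{v,i}^B$ has mean zero.

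There are at most $2^k$ other summands. Each contains $\tilde f_u^{\{a\}}$ and two factors of the form $\tilde g_{v,i}^B$, and its remaining factors are bounded by $2$. By Hölder's inequality and Lemma 1, its mean has absolute value at most $8\cdot2^kI_u(\omega,a)^\kappa J_e(\omega,a)^{2\kappa}$.

Summing over $a$, integrating, and averaging over $e$ gives the bound $8\cdot4^k\,\mathrm{Err}$. By Lemma 4 this is $o(1)$, uniformly in the outcomes of the other rounds. ∎

Put $A_q=\frac1k\sum_iF_i(q_i)$ and $d=n+4$. For typical $q$, the sentences with subject $X_q$ give $\int_{X_q}A_q\,d\mu\ge(2x-1)\mu(X_q)$. By Jensen's inequality and (7),

$$\int A_q^{2d}\,d\mu\ge(2x-1)^{2d}\,2^{-n-2}.$$

On the other hand, expand $A_q^{2d}$ as an average of $k^{2d}$ products. At most $(2d-1)!!\,k^d\le d^dk^d$ of them contain every index an even number of times, and each of these has integral at most $1$. Lemma 5 applies to all the others. Hence

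$$(1-\sigma)\,2^{-n-2}(2x-1)^{2d}\le(d/k)^d+o(1).\tag{8}$$

For small $\sigma$, this gives $(2x-1)^{2d}\le2^{n+4}(d/k)^d$, that is, $(2x-1)^2\le2d/k$. Since $d\le\ln(1/t)/\varepsilon+5\le2\ln(1/t)/\varepsilon$ and $k\ge1/(16t)$, we obtain

$$x\le\tfrac12+4\sqrt{t\ln(1/t)/\varepsilon}.$$

This contradicts the hypothesis. So $\Gamma$ is not $x$-coherent, and Theorem 3(c) is proved. ∎

### 6.2. Application to probability propagation.

The difficulty persists when the premises are known to be coherent and only one conclusion is of interest.

**Theorem 4.** *Fix a rational $0<\varepsilon<1/4$. Given a $1$-coherent base and two terms $S,P$, it is NP-hard to distinguish between the following cases, in which no import is assumed:*

*(i) at threshold $1-\varepsilon$, the set of coherent extensions to $P|S$ is $[0,1]$;*

*(ii) at threshold $1/2+\varepsilon$, the set of coherent extensions to $P|S$ is contained in $[0,\varepsilon]$.*

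*Proof.* Use the reduction above, with $t$ small in terms of $\varepsilon$, but start all chains at a new term $U'$ instead of $U$. Let $S=U$ and $P=U'$.

The terms can now be listed as $S_1,S_2,\dots$ so that in every sentence the predicate precedes the subject. No pair of terms carries both a T and a D sentence. Give mass $\eta^i$ to the constituent in which exactly $S_i$ and the predicates of its T sentences are true. As $\eta\to0$, the conditional probability of every sentence tends to $1$. So the base is $1$-coherent.

If the game is satisfiable, the model of Lemma 3(i) with $U'=U$ has $p(U'|U)=1$. No sentence has subject $U$. Adding mass to the constituent in which only $U$ is true therefore preserves the premises, and yields every value of $p(U'|U)$ in $(0,1]$. The value $0$ is obtained as a limit. This is case (i).

Now let the game have value at most $\sigma$. Suppose that the premises at threshold $x=1/2+\varepsilon$ are coherent with $p(U'|U)>\varepsilon$. The proof of Lemma 3(ii) still applies, with the lower bound in (7) multiplied by $\varepsilon$. The left side of (8) is multiplied by the same factor. Taking $d=n+4+\lceil\log_2(1/\varepsilon)\rceil$ and $\sigma$ small, we again obtain $(2x-1)^2\le2d/k$. This is false for small $t$, because $d=O(\ln(1/t))$ for fixed $\varepsilon$, while $k\ge1/(16t)$. So case (ii) holds. ∎

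## 7. The upper bound 2/3.

In this section we prove Theorem 3(d). The core will also contain sentences between nearly equal X-terms. We first prove an inequality which shows that constituents respecting these sentences can do little better than guess the large predicates.

### 7.1. An inequality for stable sets.

Let $0<\alpha<1$ and $0<\beta\le1/32$. Let $s\in\{0,1\}^L$ have independent coordinates of mean $\beta$. Obtain $s'$ from $s$ by resampling each coordinate independently with probability $\alpha$. The pair $(s,s')$ is exchangeable.

Write $\mathsf RG(s)=\mathbb E[G(s')|s]$. Let $\partial_aG$ be the value of $G$ with coordinate $a$ set to $1$, minus its value with coordinate $a$ set to $0$. The next proof begins with a standard device from Stein's method of exchangeable pairs (see [11]).

**Lemma 6.** *Let $A:\{0,1\}^L\to[-1,1]$ have mean zero, and suppose that*

$$\sum_a(1-s_a)(\partial_aA(s))^2\le30\quad\text{for every }s.\tag{9}$$

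*Then there is a function $Z$ with $\mathbb EZ^2\le\frac2\alpha\sum_a\|\partial_aA\|_3^3$ such that, for every $w:\{0,1\}^L\to\{0,1\}$,*

$$\mathbb E[w(s)w(s')A(s)]\le\sqrt{62\beta/\alpha}\;\mathbb Ew+\alpha^{-1/2}\,\mathbb E\big[w\sqrt{|Z|}\big].$$

*Proof.* As $A$ has mean zero, the series $G=\sum_{j\ge0}\mathsf R^jA$ converges, and $A=G-\mathsf RG$. Put $V(s)=\mathrm{Var}(G(s')|s)$. By exchangeability,

$$\mathbb E[w(s)w(s')A(s)]=\mathbb E\big[w(s)w(s')\big(G(s')-\mathsf RG(s)\big)\big]\le\mathbb E\big[w\sqrt V\big].\tag{10}$$

Since $\partial_a\mathsf R=(1-\alpha)\mathsf R\partial_a$, Jensen's inequality gives

$$(\partial_aG)^2\le\alpha^{-2}\psi_a,\qquad\text{where }\psi_a=\sum_{j\ge0}\alpha(1-\alpha)^j\,\mathsf R^j\big[(\partial_aA)^2\big].$$

The function $\psi_a$ does not depend on $s_a$. Given $s$, the coordinates of $s'$ are independent, and $\mathrm{Var}(s'_a|s)\le\alpha\big((s_a-\beta)+2\beta(1-s_a)\big)$. The Efron–Stein inequality yields

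$$V\le\sum_a\mathrm{Var}(s_a'|s)\,\mathsf R\big[(\partial_aG)^2\big]\le\frac1\alpha\Big(Z+2\beta\sum_a(1-s_a)\,\mathsf R\psi_a\Big),$$

where we define $Z=\sum_a(s_a-\beta)\,\mathsf R\psi_a$.

The operator $\mathsf R^j$ acts independently on the coordinates, and leaves a zero coordinate equal to zero with probability at least $1-\beta$. Therefore

$$(1-\beta)(1-s_a)\,\mathsf R^j\big[(\partial_aA)^2\big]\le\mathsf R^j\big[(1-s_a)(\partial_aA)^2\big].$$

With (9), this gives $\sum_a(1-s_a)\mathsf R\psi_a\le30/(1-\beta)\le31$. Thus $V\le(62\beta+|Z|)/\alpha$, and (10) gives the claimed inequality.

It remains to bound $Z$. In the orthonormal basis of products of the functions $(s_a-\beta)/\sqrt{\beta(1-\beta)}$, we have

$$\hat Z(C)=\sqrt{\beta(1-\beta)}\,(1-\alpha)^{|C|-1}\sum_{a\in C}\hat\psi_a(C\setminus\{a\}).$$

By the Cauchy–Schwarz inequality and $j(1-\alpha)^{j-1}\le1/\alpha$,

$$\mathbb EZ^2\le\frac1\alpha\sum_a\|\psi_a\|_2^2\le\frac1\alpha\sum_a\mathbb E(\partial_aA)^4\le\frac2\alpha\sum_a\|\partial_aA\|_3^3.\qquad∎$$

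### 7.2. The reduction.

We use the games of Theorem 2(ii). Put $\alpha=\varepsilon/2$, $\beta=4t$ and $r=1-\varepsilon$. The hypothesis of (d) and $x\le1$ force $\beta\le1/32$. Consider the following experiment.

1. Draw an edge $e=(u,v)$ and a uniform string $z\in\{\pm1\}^{L_v}$.
2. For each $a\in L_u$ put $B_a=\pi_e^{-1}(a)$. If $z=1$ throughout $B_a$, set $s_a=1$ with probability $2^{|B_a|}\beta$, independently for each $a$. In all other cases set $s_a=0$.
3. Let $y$ be a noisy copy of $z$, and obtain $s'$ from $s$ as in Section 7.1.

Whatever $e$ is, the coordinates of $s$ are independent with mean $\beta$.

Call the outcome $(e,s,s',y)$ *typical* if the following conditions hold for every original label $b$ of $v$, with $a=\pi_e(b)$.

- The sets $\{\nu:s_{(a,\nu)}=1\}$ and $\{\nu:s'_{(a,\nu)}=1\}$ each have at least $2tN$ elements.
- At least a fraction $1-\varepsilon$ of the first set lies in the second.
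- At least a fraction $1-\varepsilon$ of the first set satisfies $y_{(b,\nu)}=1$.

As $N\to\infty$, the two densities tend in probability to $4t$, and the two fractions to limits which are at least $1-\varepsilon/2$. Fix $N$ so that the outcome is typical with probability at least $1-\sigma$.

The core has a Y-term $Y_{v,y}$ for all $v$ and $y$. For each typical outcome, it has the X-terms $X_{u,s}$ and $X_{u,s'}$ and the sentences

$$\mathsf T(X_{u,s},X_{u,s'}),\qquad\mathsf T(X_{u,s},Y_{v,y}),\qquad\mathsf D(X_{u,s},Y_{v,-y}).$$

The first sentence is omitted if $s=s'$. The reduction outputs the closure $\Gamma$, again in polynomial time.

**Satisfiable games.** Given a satisfying original labelling $\ell$, use the uniform probability on $[N]$, and put

$$X_{u,s}=\{\nu:s_{(\ell(u),\nu)}=1\},\qquad Y_{v,y}=\{\nu:y_{(\ell(v),\nu)}=1\}.$$

By typicality and Lemma 3(i), $\Gamma$ is $(1-\varepsilon,t)$-coherent.

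**Games of value at most $\sigma$.** Suppose that $\Gamma$ is $x$-coherent, and take $\mu$ from Lemma 3(ii). Put $F_v(y)=Y_{v,y}-Y_{v,-y}$. Let $w_u(s)$ be the indicator of $X_{u,s}$, or $0$ if there is no such term. These are functions of $\omega\in\Omega$. By (7),

$$m:=\mathbb E\int w_u(s)\,d\mu\ \in\ \big[(1-\sigma)2^{-n-2},\ \tfrac12\big].$$

For a typical outcome, the three sentences give

$$\int w_u(s)F_v(y)\,d\mu\ge(2x-1)\int w_u(s)\,d\mu,\qquad\int w_u(s)\big(1-w_u(s')\big)\,d\mu\le(1-x)\int w_u(s)\,d\mu.$$

As $F_v\le1$, it follows that

$$\int w_u(s)w_u(s')F_v(y)\,d\mu\ge(3x-2)\int w_u(s)\,d\mu.$$

For any other outcome, this inequality fails by at most $1$, by (7).

Define $A_e(s)=\mathbb E[\tilde F_v(z)|e,s]$, and let $A_u(s)$ be the average of $A_e(s)$ over $e$ given $u$. Given $u$, the edge is independent of $s$. Given $(u,s)$, the string $s'$ is independent of $(e,y)$. Hence

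$$\mathbb E\int w_u(s)w_u(s')A_u(s)\,d\mu\ge(3x-2)m-\sigma.\tag{11}$$

We check the hypotheses of Lemma 6 for $A_u$, at each $\omega$. Since $F_v$ is odd and $z$ is uniform, $A_u$ has mean zero. Given $(e,s)$, the restrictions of $z$ to the blocks $B_a$ are independent. If $s_a=0$, the event $E_a$ that $z=1$ throughout $B_a$ has conditional probability

$$\gamma_a=\frac{2^{-|B_a|}-\beta}{1-\beta}\ge\frac1{31},$$

because $|B_a|\le4$. Changing $s_a$ to $1$ amounts to conditioning on $E_a$. So

$$\partial_aA_e(s)=\mathbb E\big[\tilde F_v(z)\,(E_a/\gamma_a-1)\,\big|\,e,s\big].$$

Given $(e,s)$, the variables $E_a/\gamma_a-1$ with $s_a=0$ are centred and independent, with variance at most $30$. Bessel's inequality gives (9) for $A_e$, and convexity gives it for $A_u$. Let $Z_u$ be the function supplied by Lemma 6.

To bound $Z_u$, put $I_v(\omega,b)=\mathrm{Inf}_b(F_v)$ and $I_u(\omega,a)=\mathbb E[J_e(\omega,a)|u]$. By Lemma 1 and (7), Lemma 4 applies with $M=1/\varepsilon$. We have

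$$(s_a-\beta)\,\partial_aA_e(s)=\mathbb E\big[\tilde F_v^{B_a}(z)\,\big|\,e,s\big].$$

As $|s_a-\beta|\ge\beta$, Lemma 1 gives $\|\partial_aA_e\|_3\le2\beta^{-1}J_e(\omega,a)^\kappa$. By the triangle inequality and Jensen's inequality,

$$\|\partial_aA_u\|_3^3\le8\beta^{-3}\big(\mathbb E[J_e^\kappa|u]\big)^3\le8\beta^{-3}\,I_u^\kappa\,\mathbb E[J_e^{2\kappa}|u].$$

Therefore $\mathbb E\int Z_u^2\,d\mu\le16\,\alpha^{-1}\beta^{-3}\,\mathrm{Err}=o(1)$. Hölder's inequality now gives

$$\mathbb E\int w_u\sqrt{|Z_u|}\,d\mu\le m^{3/4}\Big(\mathbb E\int Z_u^2\,d\mu\Big)^{1/4}=o(1).$$

Combine this with (11) and Lemma 6, and divide by $m$. We obtain

$$3x-2\le\sqrt{496\,t/\varepsilon}+o(1).$$

For small $\sigma$ this contradicts the hypothesis $3x-2>24\sqrt{t/\varepsilon}$. So $\Gamma$ is not $x$-coherent. This proves (d) and completes the proof of Theorem 3. ∎

## 8. Propagation rules with boundedly many terms.

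The test of Section 4 looks at all terms at once. We show that local rules cannot replace it, even under the strongest import allowed in Definition 2.

A *$k$-term derivation* starts from a set of probabilistic constraints. Each step selects at most $k$ terms and adds a constraint on a conditional event built from them. The new constraint must hold for every coherent assessment which satisfies the available constraints on conditional events built from these terms. A *refutation* is a derivation which reaches an unsatisfiable constraint. Iterating the rules for the three figures in [28] on the given terms yields 3-term derivations.

The construction below adapts the lower bounds for linear relaxations of the maximum cut problem [15, 10].

**Proposition 4.** *For every $k$, every $0<\varepsilon<1/2$ and every $x>1/2$, there is a base which is not $x$-coherent, although its constraints at threshold $1-\varepsilon$ with import $1/2$ have no $k$-term refutation.*

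*Proof.* Choose a small $\eta>0$ and an integer $R$ with $k(1-\eta)^R<\eta$. By [23], for some $d>4/(2x-1)^2$ there is a $d$-regular graph of girth greater than $k^2R$ whose adjacency eigenvalues are all at least $-2\sqrt{d-1}$. Introduce terms $v^+$ and $v^-$ for each vertex $v$. For each ordered pair $(v,w)$ of adjacent vertices, take the four sentences $\mathsf T(v^\pm,w^\mp)$ and $\mathsf D(v^\pm,w^\pm)$.

Suppose that this base is $x$-coherent, and take $\mu$ from Theorem 1. Put $F_v=v^+-v^-$ and $m=\sum_v(\mu(v^+)+\mu(v^-))>0$. Summing over ordered adjacent pairs, we obtain

$$-2\sqrt{d-1}\;m\le\sum_{(v,w)}\int F_vF_w\,d\mu\le-(2x-1)\,d\,m.$$

This contradicts the choice of $d$.

Next define $\Phi_{vv}=1$. Put $\Phi_{vw}=(1-\eta)(\eta-1)^{\mathrm{dist}(v,w)}$ if $1\le\mathrm{dist}(v,w)\le R$, and $\Phi_{vw}=0$ at larger distances. For any set of at most $k$ vertices, the shortest paths of length at most $R$ between them form a forest, by the girth bound. Let $D$ be the distance in this forest. The matrix with entries $(\eta-1)^{D(v,w)}$, read as $0$ across components, is positive semidefinite: it is the covariance matrix of a Markov chain of signs on the forest. Multiplying it by $1-\eta$ and adding $\eta I$ gives the restriction of $\Phi$, up to entries of size at most $(1-\eta)^R$. So this restriction is positive definite.

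For each set of at most $k$ terms, draw a centred Gaussian vector with covariance $\Phi$ on the vertices involved. Let $v^+$ and $v^-$ be the events that coordinate $v$ is positive and negative, respectively. Mix this distribution, with weight $\eta$, with the uniform distribution on the constituents of the selected terms.

The resulting local probabilities are strictly positive and agree on common terms. They give each term probability $1/2$, so all imports are at least $1/2$. For small $\eta$, each satisfies the sentences about its terms at threshold $1-\varepsilon$. By induction, every constraint in a $k$-term derivation holds in each local probability whose terms include its own. Hence there is no refutation. ∎

For small $\varepsilon$ and $x\le0.86$, the semidefinite test rejects these bases, by Propositions 1 and 2.

## 9. Concluding remarks.

Existential import was introduced in [28] to make probabilistic syllogisms informative. For bases of T and D sentences, its strength also determines how well coherence can be checked in polynomial time. Assuming $\mathrm P\ne\mathrm{NP}$, there are two transitions, at $\varepsilon$ of order $t$ and at $\varepsilon$ of order $t\ln(1/t)$. They separate the limiting thresholds $1$, $2/3$ and $1/2$.

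Three questions remain. First, we have not determined $\theta(\varepsilon,t)$ inside the two transition windows. Second, the assessments built in Section 4 give all terms positive probability, but need not retain the import $t$. It would be useful to know the best trade-off between the threshold and the import which can be retained. Third, our algorithms cover the sentence types T and D. We do not know the corresponding phases when quantifiers with thresholds below $1/2$, such as some readings of *Many*, are added.
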